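# The Delay Needed for Reward Based Model Selection in Markovian Processes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hallak, Di-Castro and Mannor proposed choosing the state space of a Markov decision process (MDP) by how well each candidate predicts the reward $d$ steps ahead. Their consistency guarantee requires all states to have different expected rewards at delay $d$, and they suggest larger delays when small ones fail. We ask how large the delay may have to be.

We construct one-action MDPs with at most $n$ states and nearly uniform transitions for which the criterion is consistent at some delay, but at none below $n^{(1/2-o(1))n}$. For a converse, consider finite irreducible MDPs whose observations determine the state, run under a constant exploring policy. Call a delay good if every wrong candidate with at most $n$ states has a larger limiting prediction error than the correct one. The first good delay, if there is one, is at most $n^{(1+o(1))n}$. If there are infinitely many, they are eventually at most $n^{(1/2+o(1))n}$ apart, and this exponent is sharp. Our construction needs irrational parameters: for rational models the first good delay is at most $2^n n^{O(1)}$. Deciding whether some delay separates all states of a rational one-action model is NP-complete.

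**Keywords:** Model Selection, Markov Decision Processes, Delayed Rewards, Linear Recurrences

## 1. INTRODUCTION

A state space that merges two different states should make worse predictions than the correct one. The delayed reward error criterion $\mathrm{RE}_d$ of Hallak et al. [10] turns this idea into a selection rule. Their Theorem 4 gives consistency when the expected reward after $d$ steps distinguishes all states. They also give an example in which $d=0$ fails and $d=1$ succeeds, but no bound on the delay that may be needed.

One might expect a small bound. If two states of an $n$-state model can be distinguished at some delay, they can be distinguished at a delay below $n$. The criterion, however, must reject all wrong candidates at the *same* delay. We show that this raises the worst case from linear to $n^{\Theta(n)}$. Already 95 states suffice to put the first consistent delay beyond $10^{29}$. Slow mixing plays no part, since every transition probability in our examples is within a factor of two of uniform.

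The table gives the logarithm of the worst case when there are $K\le\binom n2$ wrong candidates with at most $n$ states each. It refers to the setup of Section 2 and omits factors $1+o(1)$.

| Number of candidates | First good delay | Eventual spacing of good delays |
|---|---|---|
| $K/n\to0$ | $K\log(n/K)$ | $K\log(n/K)$ |
| $K=\Theta(n)$ | $\Theta(n)$ | $\Theta(n)$ |
| $K/n\to\infty$ | between $\frac n2\log(K/n)$ and $n\log(K/n)$ | $\frac n2\log(K/n)$ |

Section 2 gives the setup and Section 3 discusses earlier work. Section 4 proves the upper bounds, and Section 5 presents the main construction. Sections 6, 7 and 8 treat short candidate lists, criteria with several delays, and rational models. Section 9 concludes.

## 2. SETUP

The MDP has $n\ge2$ states and finitely many actions. In state $s_t$, an observation $o_t$ and an action $u_t$ are drawn independently, from laws that depend on $s_t$. A bounded reward $r_t$ and the next state are then drawn independently, from laws that depend on $(s_t,u_t)$.

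**Assumption 1.** The observation determines the state. The policy is constant in time, gives every action positive probability in every state, and induces an irreducible transition matrix $P$.

Let $\bar r$ be the vector of mean rewards under the policy, and put
$$q_d(s,u)=\mathbb E[r_{t+d}\mid s_t=s,\ u_t=u].$$
With one action we write $q_d(s)$, so that $q_d=P^d\bar r$.

**Definition 1.** A *candidate* $F$ maps observations to $|F|<\infty$ labels, each of positive probability. The correct candidate $F^*$ returns the state. A candidate is *wrong* unless it is almost surely a relabeling of $F^*$. A *rival* is a wrong candidate with at most $n$ labels. A *merger* is a rival obtained from $F^*$ by identifying exactly two states.

An *instance* is an MDP with its policy and a finite list of candidates containing $F^*$. The criterion of [10] selects a candidate minimizing
$$\mathrm{RE}_d(F)=\frac1T\sum_{t=1}^{T-d}\big(r_{t+d}-\hat q(F(o_t),u_t)\big)^2+|F|\frac{f(T)}T. \tag{1}$$
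Here $\hat q(z,u)$ is the empirical mean of $r_{t+d}$ over the times with label $z$ and action $u$. The penalty satisfies $f(T)/T\to0$ and $f(T)/\sqrt T\to\infty$. The criterion is (weakly) *consistent* if it selects $F^*$ with probability tending to one.

**Definition 2.** A candidate *mixes* states $s\ne s'$ if one of its labels has positive probability under both. A delay $d$ *exposes* the candidate if it mixes some $s,s'$ with $q_d(s,u)\ne q_d(s',u)$ for some $u$. A delay is *good* if it exposes every rival in the list.

**Lemma 1.** *If $d$ is good, then $\mathrm{RE}_d$ is consistent. If $d$ fails to expose a rival with fewer than $n$ labels, then $\mathrm{RE}_d$ selects $F^*$ with probability tending to zero.*

*Proof.* The first term of (1) is a smooth function of finitely many empirical averages: the squared rewards, and the frequency and total delayed reward of each label–action pair. The limiting frequencies are positive. Since the chain is finite and irreducible, each average is within $O_P(T^{-1/2})$ of its stationary mean. So this term equals $L(F)+O_P(T^{-1/2})$, where $L(F)$ is the stationary mean squared prediction error.

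Given $(s_t,u_t)$, the observation $o_t$ is independent of $r_{t+d}$. Hence
$$L(F)-L(F^*)=\mathbb E\,\mathrm{Var}\big(q_d(s_t,u_t)\mid F(o_t),u_t\big),$$
which is positive exactly when $d$ exposes $F$. An exposed candidate therefore loses to $F^*$ with probability tending to one. For an unexposed candidate,
$$\mathrm{RE}_d(F)-\mathrm{RE}_d(F^*)=(|F|-n)f(T)/T+O_P(T^{-1/2}),$$
and the first term dominates when $|F|\neq n$. □

Thus goodness is equivalent to consistency whenever no rival has exactly $n$ labels. This covers all our lower bounds, whose rivals are mergers. With one action and all mergers in the list, $d$ is good exactly when $q_d$ is injective. That is the hypothesis of Theorem 4 in [10].

**Definition 3.** Consider instances with at most $n$ states and at most $K$ rivals. Let $D(n,K)$ be the supremum of the first good delay, over instances that have one. If an instance has infinitely many good delays $d_1<d_2<\cdots$, its *spacing* is $\limsup_i(d_{i+1}-d_i)$. Let $G(n,K)$ be the supremum of the spacing. We write $D(n)$ and $G(n)$ when $K$ is unrestricted.

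**Example 1.** Take the cycle $a\to b\to c\to a$, with reward 1 at $c$ and 0 elsewhere. The vector $q_d$ runs through $(0,0,1)$, $(0,1,0)$, $(1,0,0)$. If the rivals merge $\{a,b\}$ and $\{a,c\}$, the good delays are $d\equiv2\pmod 3$. Adding the third merger leaves no good delay.

## 3. PREVIOUS WORK

After [10], Jiang et al. [11] gave finite sample guarantees for nested state spaces, and Lee et al. [12] did so for nested function classes. Xie and Jiang [17] select value functions by pairwise comparisons. These works use other criteria. We know of no earlier bound on the delay needed by $\mathrm{RE}_d$ for a general candidate list. The linear bound for a single pair of states is classical [13].

The closest mathematical work concerns covering systems. Crittenden and Vanden Eynden [5] proved that $K$ arithmetic progressions covering $1,\dots,2^K$ cover all integers. Sun [15] and Balister et al. [3] prove such statements by multiplying exponential sums and counting frequencies, and our upper bounds follow that method. The extremal example classifies integers by their lowest nonzero binary digit. We borrow this counter.

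Spending a constant number of states on each progression gives only exponential delays. The other standard device, cycles of distinct prime lengths, gives $\exp(\Theta(\sqrt{n\log n}))$. Dubickas [7] showed that the latter is also the worst-case order of the period needed to remove degeneracy from a rational recurrence of order $n$. The new ingredient here is a counter in base $n^{1-o(1)}$ that uses only $2+o(1)$ states per digit.

D'Costa et al. [6] bound the time a linear system needs to escape a compact semialgebraic set, in terms of dimension, degree and bit size. Our problem is escape from a union of hyperplanes, and our bounds do not depend on bit size. Bacik and Varonka [2] study common zeros of recurrences, whereas we need common nonzeros.

We also use two known reductions. The embedding of linear systems in Markov chains goes back to Turakainen [16]; see also Akshay et al. [1]. The encoding of truth assignments by residues is due to Stockmeyer and Meyer [14], and was applied to recurrences by Blondel and Portier [4].

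## 4. UPPER BOUNDS ON THE DELAY

We use the Skolem–Mahler–Lech theorem [8]: the zeros of a linear recurrence sequence in characteristic zero form the union of a finite set and finitely many infinite arithmetic progressions.

**Theorem 1.** *Let $\kappa=\min\{K,\binom n2\}$ and $h=\lfloor (n-1)/2\rfloor$, and put*
$$N=\binom{n-2+\kappa}{\kappa},\qquad N'=2^{h+1}\binom{\kappa+h}{h}.$$
*Then $D(n,K)\le N$ and $G(n,K)\le\min\{N,N'\}$.*

*Proof.* The bounds are monotone in $n$, so suppose there are exactly $n$ states. Let $A$ be the map induced by $P$ on the $(n-1)$-dimensional space $V=\mathbb R^n/\mathbb R\mathbf 1$, and let $x$ be the class of $\bar r$. Each triple $(s,s',u)$ defines a sequence
$$v(t)=q_{t+1}(s,u)-q_{t+1}(s',u)=\ell(A^tx),\qquad t\ge0. \tag{2}$$
The functional $\ell=P(\cdot\mid s,u)-P(\cdot\mid s',u)$ is well defined on $V$ because it annihilates constants.

Call a set of at most $\kappa$ triples a *certificate* if every rival mixes the two states of one of its triples. The delay $t+1$ is good exactly when all sequences of some certificate are nonzero at $t$. Indeed, for a good delay we may choose one exposing triple per rival, and then keep one triple per pair of states. There are finitely many certificates.

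*The bound $N$.* The product of the sequences of a certificate is $p(A^tx)$, where $p$ is a homogeneous polynomial on $V$ of some degree $j\le\kappa$. The homogeneous polynomials of degree $j$ form a space of dimension at most $N$, invariant under $p\mapsto p\circ A$. By the Cayley–Hamilton theorem, the product satisfies a monic recurrence of order at most $N$. So $N$ consecutive zeros force all later terms to vanish.

If the product is ever nonzero, it is therefore nonzero at some $t\le N-1$. This gives $D(n,K)\le N$. If there are infinitely many good delays, some certificate has a product that is nonzero infinitely often. That product never has $N$ consecutive zeros, so $G(n,K)\le N$.

*The bound $N'$.* For $t\ge n$, each sequence (2) can be written as
$$v(t)=\sum_{\rho,j}t^j\rho^t\psi_{\rho,j}(t).$$
Here $\rho$ ranges over the absolute values of the nonzero eigenvalues of $A$. The component $\psi_{\rho,j}$ is a linear combination of the sequences $(\lambda/\rho)^t$, over eigenvalues with $|\lambda|=\rho$.

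Suppose $v$ vanishes on a progression $t=a+Mk$. Write $\psi_{\rho,j}(a+Mk)=\sum_\zeta c_{\rho,j,\zeta}\zeta^k$, with distinct $\zeta$ of absolute value one. The functions $k\mapsto(a+Mk)^j(\rho^M\zeta)^k$ are linearly independent on every tail of the integers, so all the coefficients $c_{\rho,j,\zeta}$ vanish. By the Skolem–Mahler–Lech theorem, for all sufficiently large $t$,
$$v(t)\ne0\iff\psi_{\rho,j}(t)\ne0\text{ for some }\rho,j. \tag{3}$$

Choose a certificate and a time $t_0\ge n$ at which all its sequences are nonzero. From each sequence choose a component that is nonzero at $t_0$, and let $\Psi$ be the product of these components. By (3), every large $t$ with $\Psi(t)\ne0$ gives a good delay.

The real map $A$ has at most $h$ eigenvalues in the upper half-plane. Let $\theta_l$ be their arguments. Then $\Psi$ is a combination of sequences $\zeta^t$ with
$$\zeta=\pm\exp\Big(i\sum_l a_l\theta_l\Big),\qquad a_l\in\mathbb Z,\quad\sum_l|a_l|\le\kappa.$$
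There are at most $N'$ such numbers. Since $\Psi(t_0)\neq0$, the Vandermonde determinant shows that $\Psi$ has no $N'$ consecutive zeros. □

For a nested list, a delay that exposes the finest rival exposes every rival. The case $K=1$ then applies, and the first good delay, if any, is at most $n-1$.

## 5. A MODEL THAT REQUIRES A LONG DELAY

We first recall how to prescribe the equalities among delayed rewards.

**Lemma 2.** *Let $y(d)\in\mathbb R^{n-1}$ satisfy $y(d+1)=Ay(d)$ for a real matrix $A$, and put $y_0(d)=0$. There is a one-action MDP on $\{0,\dots,n-1\}$, with deterministic rewards in $[0,1]$ and transition probabilities in $[\frac1{2n},\frac3{2n}]$, such that*
$$q_d(s)=q_d(s')\iff y_s(d)=y_{s'}(d).$$
*If $A$ and $y(0)$ are rational, the MDP is rational and computable in polynomial time.*

*Proof.* Define $B$ by $(Bx)_0=0$ and $(Bx)_s=\sum_{s'\ge1}A_{ss'}(x_{s'}-x_0)$ for $s\geq1$. Then $B\mathbf 1=0$ and $B(0,y(d))=(0,y(d+1))$. For small $\lambda,\beta>0$, set
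$$P=\tfrac1n\mathbf 1\mathbf 1^{\top}+\lambda B,\qquad \bar r=\tfrac12\mathbf 1+\beta\,(0,y(0)),$$
and let the observation be the state. By induction, $P^d\bar r=c_d\mathbf 1+\beta\lambda^d(0,y(d))$ for some scalars $c_d$. □

We call $y_s(d)$ the *value* of state $s$. Affine recursions are also allowed, at the cost of one *unit state* whose value is always 1.

We want two values to coincide unless the last $k$ digits of $d+1$ in base $m$ are all zero. Each digit will be tested by two states that rotate around crowded dials. Once the digit is zero, these two states rest at known positions and serve as obstacles for later digits.

**Theorem 2.** *Let $a\ge3$ be odd, $b\ge2$ be even, and $R\ge1$ be an integer. Put $m=ab+1$ and $k=R(a-1)b/2$. There is an MDP as in Lemma 2 with at most $(R+a-2)m+2$ states, and a list of at most $k(m-1)$ mergers, such that:*

1. *if $m^k$ divides $d+1$, then $q_d$ is injective;*
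2. *otherwise, $d$ fails to expose one of the mergers.*

*Hence $\mathrm{RE}_d$ is consistent exactly when $d\equiv-1\pmod{m^k}$.*

*Proof.* Take dials $c=1,\dots,R+a-2$, each with positions $1,\dots,m$, read modulo $m$. For real $p$, define
$$\mathrm{val}(c,p)=3c+\sin(2\pi p/m).$$
Since $m$ is odd, $p\mapsto\sin(2\pi p/m)$ is injective on the integers modulo $m$. Distinct positions, on the same or on different dials, therefore have distinct values. All these values are at least 2.

*Placing the states.* At every stage, the empty positions on a dial form an initial segment $\{1,\dots,w\}$. We call $w$ the dial's *vacancy*. Initially dial $c$ has vacancy $b\min\{c,a-1\}$, and each of its other positions holds a *fixed state*.

A *move* takes two different dials whose vacancies satisfy
$$w,w'\ge1,\qquad w+w'<m. \tag{4}$$
It places one new state at position $w$ of the first dial and another at position $w'$ of the second. These positions are the *homes* of the two states.

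We make $R$ rounds of moves, numbered $\rho=0,\dots,R-1$. The invariant is that at the start of round $\rho$, dial $\rho+i$ has vacancy $ib$ for $i=1,\dots,a-1$. This holds for $\rho=0$.

In round $\rho$, pair dial $\rho+i$ with dial $\rho+a-i$ for $i=1,\dots,(a-1)/2$, and make $b$ moves on each pair. The two vacancies start at $b$ or more and sum to $ab<m$, so (4) holds throughout. Afterwards dial $\rho+i$ has vacancy $(i-1)b$. If another round follows, the untouched dial $\rho+a$ has vacancy $(a-1)b$, so the invariant is preserved.

This gives $k$ moves, which we number in the order made. Each position holds at most one state. Adding state 0 and the unit state gives the stated number of states.

*Assigning the values.* A fixed state always has the value of its position. Suppose move $j$ used dials $c,c'$ with vacancies $w,w'$. At delay $d$, its two states have the values
$$\mathrm{val}\Big(c,\ w+\frac{d+1}{m^{j-1}}\Big),\qquad \mathrm{val}\Big(c',\ w'-\frac{d+1}{m^{j-1}}\Big). \tag{5}$$
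Put $\phi=2\pi(d+1)/m^j$, $\alpha=2\pi w/m$ and $\alpha'=2\pi w'/m$. After subtracting $(3c,3c')$, the pair (5) equals
$$\begin{pmatrix}\sin\alpha&\cos\alpha\\ \sin\alpha'&-\cos\alpha'\end{pmatrix}\begin{pmatrix}\cos\phi\\ \sin\phi\end{pmatrix}.$$
The determinant is $-\sin(\alpha+\alpha')$, which is nonzero because $0<w+w'<m$ and $m$ is odd. Increasing $d$ by one rotates $(\cos\phi,\sin\phi)$ by a fixed angle. So the pair (5) obeys an affine recursion, and Lemma 2 applies.

*Proof of 1.* If $m^k$ divides $d+1$, every displacement in (5) is a multiple of $m$. All states are at home, and their values are distinct.

*Proof of 2.* Otherwise, there is a $j\le k$ such that $m^{j-1}$ divides $d+1$ and $m^j$ does not. Let $\tau\in\{1,\dots,m-1\}$ be the residue of $(d+1)/m^{j-1}$ modulo $m$. The states of all moves before $j$ are at home. Hence, on the two dials of move $j$, positions $w+1,\dots,m$ and $w'+1,\dots,m$ are occupied by fixed or earlier states.

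If $\tau\le m-w$, the first state of move $j$ is at the occupied position $w+\tau$. If $\tau>m-w$, then $1\le m-\tau\le w-1$, and the second state is at position $w'+(m-\tau)$. By (4), this position lies in $\{w'+1,\dots,m\}$ and is occupied.

In both cases two states have equal values, and the pair depends only on $(j,\tau)$. Put the mergers of these pairs in the list. The last assertion follows from Lemma 1. □

For example, $a=3$, $b=10$ and $R=2$ give at most 95 states and first consistent delay $31^{20}-1$.

These models have no aliased states in the sense of [10], since aliased states have equal expected rewards at every delay. Also, every entry of $P$ is at least half the uniform probability, so each step shrinks the range of $q_d$ by a factor of two or more. When the states are finally separated, their expected rewards differ by at most $2^{-d}$.

We now choose the parameters so that almost all states are moving ones.

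**Theorem 3.** *Suppose $K\le\binom n2$ and $K/n\to\infty$. Then*
$$\log G(n,K)=\big(\tfrac12+o(1)\big)\,n\log(K/n),\qquad \tfrac12-o(1)\le\frac{\log D(n,K)}{n\log(K/n)}\le1+o(1).$$
*Moreover, $G(n)=n^{(1/2+o(1))n}$ and $n^{(1/2-o(1))n}\le D(n)\le n^{(1+o(1))n}$.*

*Proof.* Let $x=K/n$. In Theorem 1, $\log N\le n\log x+O(n)$ and $\log N'\le\frac n2\log x+O(n)$. These are the upper bounds.

For the lower bounds, take $a=2\lceil\log x\rceil+1$. Let $b$ be the largest even integer with $m=ab+1\le x/a^2$. Then $\log m=(1-o(1))\log x$. Put $L=\lfloor(n-2)/m\rfloor$ and $R=L-a+2$. Since $x\le n/2$, eventually $L\ge a^2$. It follows that
$$k=R(a-1)b/2=(1-o(1))\,Lm/2=\big(\tfrac12-o(1)\big)n.$$
The instance of Theorem 2 has at most $Lm+2\le n$ states and at most $km\le nx=K$ rivals. Its first good delay is $m^k-1$ and its spacing is $m^k$.

For the last statement, take $K=\binom n2$. The bounds of Theorem 1 do not grow beyond this value of $K$. □

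The constant $1/2$ has the same source in both bounds: a rotation occupies two real dimensions.

## 6. EXTENSION TO SHORT CANDIDATE LISTS

When there are few rivals, we can give each its own block of states.

**Lemma 3.** *Let $v_1,\dots,v_K$ be bounded real sequences, where $v_j$ satisfies a monic real linear recurrence of order $m_j\geq 1$. There is an MDP as in Lemma 2 with $2+\sum_j(m_j+1)$ states, and $K$ mergers, such that $d$ exposes the $j$th merger exactly when $v_j(d)\ne0$. If all $v_j(d)$ are nonzero, then $q_d$ is injective.*

*Proof.* Choose an integer $C>1+2\sup_{j,d}|v_j(d)|$. For each $j$, introduce coordinates $v_j(d),\dots,v_j(d+m_j-1)$. Shift each of these $\sum_j m_j$ coordinates by its own positive multiple of $C$. For each $j$, add a constant coordinate equal to the shift given to $v_j(d)$. Finally add state 0 and the unit state.

The coordinates obey a linear recursion. The only possible equalities are between the shifted $v_j(d)$ and its constant partner, and these occur exactly when $v_j(d)=0$. Apply Lemma 2 and take the mergers of these pairs. □

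**Theorem 4.** *If $K\ge1$ and $K/n\to0$, then both $\log D(n,K)$ and $\log G(n,K)$ equal $(1+o(1))K\log(n/K)$. If $K=\Theta(n)$, both are $\Theta(n)$.*

*Proof.* The upper bounds follow from $N\le(e(1+n/K))^K$.

For the lower bounds, take an odd $m\ge3$ and define
$$v_j(d)=\sum_{|l|\le(m-1)/2}\exp\big(2\pi i\,l(d+1)/m^j\big),\qquad j=1,\dots,K.$$
Each $v_j$ is real and bounded, and satisfies a real recurrence of order $m$. If $m^k$ divides $d+1$ for $k=K$, all these sequences equal $m$. Otherwise, choose $j\le K$ such that $m^{j-1}$ divides $d+1$ and $m^j$ does not. Then $v_j(d)$ is a complete sum of a nontrivial character modulo $m$, so it vanishes.

Lemma 3 gives first good delay $m^K-1$ and spacing $m^K$, using $K(m+1)+2$ states. If $K/n\to0$, take the largest odd $m$ that fits. If $K=\Theta(n)$, take $m=3$ and use $\min\{K,\lfloor(n-2)/4\rfloor\}$ blocks. □

## 7. CRITERIA WITH SEVERAL DELAYS

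A natural repair is to minimize $\sum_{d\in W}\mathrm{RE}_d$ for a finite set $W$. Call $W$ good if every rival is exposed by one of its elements. Lemma 1 carries over with the same proof, since the limiting excess errors are nonnegative and add. With $n$ delays the repair succeeds. With a constant fraction fewer, the necessary delays can still be $n^{\Omega(n)}$.

**Theorem 5.** *If some set of delays is good, then $\{0,\dots,n-1\}$ is good. On the other hand, let $j\ge1$ and $n-j\to\infty$. There are instances with at most $n$ states in which some set of $j$ delays is good, but every good set of at most $j$ delays contains a delay of at least $(n-j)^{(1/2-o(1))(n-j)}$.*

*Proof.* For the first claim, apply Theorem 1 with $K=1$ to each rival.

For the second, take the construction of Theorem 3 on at most $n-j+1$ states, with values satisfying $y(d+1)=Ay(d)$. It proves the claim for $j=1$. For $j\ge2$, add coordinates $z_i(d)=\mathbf 1\{d=i\}$ for $i=0,\dots,j-2$. Replace $y$ by the sequence $\tilde y$ defined by
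$$\tilde y(0)=0,\qquad\tilde y(d+1)=A\tilde y(d)+z_{j-2}(d)\,y(0).$$
The enlarged system is linear, so Lemma 2 applies. We have $\tilde y(d)=0$ for $d\le j-2$, and $\tilde y(d)=y(d-j+1)$ afterwards.

Keep the mergers of the old pairs, and add the merger of each $z_i$ with state 0. The latter is exposed only by $d=i$, so every good set contains $0,\dots,j-2$. None of these delays exposes an old merger. The one remaining delay must expose them all, which happens exactly when $d-j+1$ is good for the original instance. □

## 8. RATIONAL MODELS

Theorem 2 uses roots of unity of very high order. We now show that rational parameters cannot produce such long delays, however many bits they have. Call an instance *rational* if its transition probabilities, policy probabilities and mean rewards are rational.

We follow Skolem's $p$-adic method [8]. Let $\nu$ be the 2-adic valuation, with $\nu(2)=1$. We use Weierstrass preparation [9] in the following form. Suppose a power series over a finite extension of $\mathbb Q_2$ has integral coefficients tending to zero, and its reduction is a nonzero polynomial of degree $r$. Then it is the product of a monic integral polynomial of degree $r$ and a series whose values at integral points are units.

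**Theorem 6.** *If a rational instance with $n$ states has a good delay, it has one of size $O(2^nn^6\log n)$, with an absolute implied constant. There are rational instances with at most $n$ states whose first good delay is $\exp((1-o(1))\sqrt{n\log n})$.*

*Proof.* The lower bound is the classical prime cycle construction. Apply Lemma 3 to $v_p(d)=\mathbf 1\{p\mid d+1\}$ for the primes $p\le X$. By the prime number theorem, this uses $(1+o(1))X^2/(2\log X)$ states and gives first good delay $e^{(1+o(1))X}$.

For the upper bound, fix a certificate whose sequences (2) are all nonzero at some $t_0$. We may assume $t_0\ge n$. These sequences are rational, so we can work in a finite extension of $\mathbb Q_2$ containing the eigenvalues of $A$.

*Passing to a progression.* Let $\lambda\neq0$ be an eigenvalue, and let $\mathbb Q_2(\lambda)$ have ramification index $e$ and residue degree $f$. Then $\lambda^{e(2^f-1)}$ is an integer power of 2 times a unit $\mu$ with $\nu(\mu-1)\ge1/e\ge1/n$.

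Multiply the exponents $e(2^f-1)\le2^{ef}$ over the corresponding distinct irreducible factors of the characteristic polynomial over $\mathbb Q_2$. Their degrees $ef$ sum to less than $n$, so the product is at most $2^n$. Squaring $\mu$ increases $\nu(\mu-1)$ by at least $\min\{\nu(\mu-1),1\}$. After $\lceil\log_2n\rceil+1$ squarings, we obtain $M\le4n2^n$ such that every nonzero eigenvalue satisfies
$$\lambda^M=2^a\mu,\qquad a\in\mathbb Z,\quad\nu(\mu-1)\ge2.$$

Choose $t_1\in[n,n+M)$ congruent to $t_0$ modulo $M$. Grouping eigenvalues by $a$, each sequence of the certificate takes the form
$$v(t_1+Mk)=\sum_a2^{ak}g_a(k). \tag{6}$$
Omit the terms that vanish identically. At least one and at most $n$ terms remain. If $E$ is the shift in $k$, each $g_a$ is annihilated by a product of fewer than $n$ operators $E-\mu$ with $\nu(\mu-1)\ge2$.

*The valuation of one term.* Fix $g=g_a$. Put $\delta=(E-1)/4$ and $b_j=(\delta^jg)(0)$. A monic integral polynomial in $\delta$ of degree below $n$ annihilates $g$. Therefore $c=\min_j\nu(b_j)$ is attained at some $j<n$. Newton's formula gives
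$$g(k)=\sum_{j\ge0}\beta_j\,k(k-1)\cdots(k-j+1),\qquad\beta_j=4^jb_j/j!.$$
Since $0\le\nu(j!)\le j$, we have $\nu(\beta_j)\ge c+j$ for all $j$, and $\nu(\beta_j)<c+2n$ for some $j$. So $c_a=\min_j\nu(\beta_j)$ is attained only at indices below $2n$.

After division by a scalar of valuation $c_a$, the series has integral coefficients tending to zero and a nonzero reduction of degree below $2n$. Weierstrass preparation gives fewer than $2n$ integral algebraic elements $\xi$ such that
$$\nu(g_a(k))=c_a+\sum_\xi\nu(k-\xi).$$

*Counting zeros.* Consider $0\le k<2^w$, for an integer $w\geq1$. For each $\xi$, at most one such $k$ has $\nu(k-\xi)\ge w$. Discard these at most $2n^2$ values of $k$. For every other $k$ and every term of (6),
$$c_a\le\nu(g_a(k))\le c_a+2nw.$$
If (6) vanishes, two of its terms have equal valuation. Thus for some $a\ne a'$,
$$|(a-a')k+c_a-c_{a'}|\le2nw.$$
Each pair $a,a'$ allows at most $4nw+1$ values of $k$. Including the discarded values, (6) has at most $5n^3w$ zeros in the range.

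The certificate has fewer than $n^2$ sequences. Take the least $w\ge1$ with $2^w>5n^5w$, so that $2^w=O(n^5\log n)$. Some $k<2^w$ then makes all the sequences nonzero, and $t_1+Mk+1$ is a good delay of the claimed size. □

Even when the model is known, it is hard to tell whether the guarantee of [10] applies at any delay.

**Theorem 7.** *Given a rational one-action MDP in binary, it is NP-complete to decide whether $q_d$ is injective for some $d$.*

*Proof.* If such a delay exists, Theorem 1 applied to the list of all mergers gives one with $d\le2^{n^2}$. Scale $P$ and $\bar r$ to an integer matrix $Q$ and an integer vector $r$. Injectivity means that
$$Z=\prod_{s<s'}\big((Q^dr)_s-(Q^dr)_{s'}\big)\neq0.$$
The integer $Z$ has at most exponentially many bits. If it is nonzero, it has at most exponentially many prime factors, so some prime $p$ with polynomially many bits does not divide it. Given $(d,p)$, repeated squaring verifies $Z\not\equiv0\pmod p$ in polynomial time. This proves membership in NP.

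For hardness, take a 3-CNF formula and assign the $i$th prime $p_i$ to its $i$th variable. A delay $d$ encodes the assignment in which variable $i$ is true exactly when $p_i\mid d$. Every assignment occurs, by the Chinese remainder theorem.

Let $v_j(d)\in\{0,1\}$ indicate whether clause $j$ is satisfied. This sequence is periodic, with a period that is a product of at most three of the $p_i$. It therefore satisfies a recurrence of polynomial order. Lemma 3 produces, in polynomial time, a rational MDP whose $q_d$ is injective exactly when $d$ encodes a satisfying assignment. □

## 9. CONCLUSIONS

For nested candidates, the delayed reward criterion has a good delay below $n$ if it has one at all. For arbitrary candidates, the worst-case first good delay is $n^{\Theta(n)}$, and the worst-case spacing is $n^{(1/2+o(1))n}$. Theorem 4 of [10] therefore cannot be supplemented by a polynomial, or even an exponential, search range for $d$. Summing the criterion over the first $n$ delays avoids the problem.

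Our results concern exact consistency, and the examples rely on exact equalities among expected rewards. Two gaps remain. For the first good delay, the constant in the exponent lies between $1/2$ and $1$. For rational models, the worst case lies between $\exp((1-o(1))\sqrt{n\log n})$ and $2^nn^{O(1)}$.
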